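\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\trp}{^{\intercal}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{SpR}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The Laplace Domain of Hawkes Processes in Long Windows]{The Laplace Domain of Multitype Hawkes Processes in Long Windows and Application to Very Large Deviations}
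\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G55, 60J80, 60F10, 45D05}
\keywords{Hawkes process, Poisson cluster, Exponential moments, Schr\"odinger operator, Squared Bessel bridge}

\begin{abstract}
Consider a stationary linear Hawkes process with irreducible subcritical interaction matrix. The type-weighted number of its points in a window of length $L$ has a finite exponential moment whenever the total progeny of the associated Poisson Bienaym\'e-Galton-Watson tree has one. We ask by how much the admissible weights of a long window exceed those of the tree. If the integrated tails of the interaction functions are $o(t^{-4/3})$, the excess is asymptotic to the lowest Dirichlet eigenvalue of an explicit Schr\"odinger operator on $(0,L)$. This can fail for tails that are $O(t^{-4/3})$. For tails $o(t^{-2})$ we obtain an inverse square law, a local limit theorem for counts of order $L^2$, and convergence of the process conditioned on such a count to a squared Bessel bridge with prescribed area. For the same tails, when the count tends to infinity before $L$ does, the points follow a squared sine profile. Tails asymptotic to a multiple of $t^{-2}$ replace the sine by a Bessel function.
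\end{abstract}

\maketitle

\section{Introduction}

A linear Hawkes process $N$ is a superposition of independent Poisson clusters \cite{HO}. Immigrants of type $i$ arrive at rate $\mu_i$, and an individual of type $i$ has children of type $j$ at rate $h_{ij}(t)$ when its age is $t$. Without its birth dates, a cluster is a multitype Poisson Bienaym\'e-Galton-Watson (BGW) tree with mean matrix $H=\int h$.

Leblanc \cite{Le24,Le25} showed that this tree controls the exponential moments of $N$, whatever the shape of $h$. Let $\Lap(u)$ be the log-Laplace transform of the total progeny, with nonnegative weights $u$ on the types, and let $E$ be the set where it is finite. Theorem 3.12 of \cite{Le25} gives
\begin{equation}\label{leblanc}
\E\, e^{u\cdot N([0,L))}\le \exp\big(L\,\mu\cdot(e^{\Lap(u)}-\ones)\big),\qquad u\in E,\ L>0,
\end{equation}
and Theorem 5.6 there shows that $E$ is closed and describes its boundary $\delta E$. The right-hand side of \eqref{leblanc} is thus finite on $\delta E$ and infinite immediately beyond. The left-hand side need not jump there, since a window sees only part of each cluster. This suggests a question: \emph{how far beyond $\delta E$ do the exponential moments of a window remain finite, and what happens in the gap?} The first half of the question asks for the true exponential decay rate of the tail of $u\cdot N([0,L))$.

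The large deviation theory of Hawkes processes does not see this gap. The principles of Bordenave and Torrisi \cite{BT} and of Karim, Laeven and Mandjes \cite{KLM25} concern counts of order $L$. So do the precise expansions of Gao and Zhu \cite{GZ} for a single type, which use weights strictly below the critical weight of the tree. Explosion of moments at a finite horizon has been studied for affine and rough volatility models \cite{KR,GGP}. For one type and an exponential kernel it reduces, as in those affine models, to a quadrature (Remark \ref{rem:exp}). We know of no asymptotic answer for general kernels, even with one type.

We prove three main results. In all of them $N$ is stationary, $H$ is irreducible and subcritical, and $u\in\delta E$. They involve an explicit constant $D$ and a positive linear combination $V(t)$ of the tails $\int_t^\infty h_{ij}$.

\textbf{The critical weight of a long window.}
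Suppose that $V(t)=o(t^{-4/3})$. Theorem \ref{thm:main} shows that the critical multiple of $u$ for the window is $1+(1+o(1))\lambda_L$, where $\lambda_L$ is the lowest Dirichlet eigenvalue of
\[
-D\,\frac{d^2}{dt^2}+V(t)\quad\text{on }(0,L).
\]
The kernels need not be bounded, monotone or regularly varying. The exponent $4/3$ is optimal. If $t^2V(t)\to0$, the excess is asymptotic to $D\pi^2/L^2$. If $t^2V(t)$ has a positive limit, $\pi$ is replaced by a Bessel zero. If $V$ is regularly varying with index in $(-2,0]$, the excess is asymptotic to $V(L)$. The term $\pi^2/L^2$ has a classical analogue in the radius of convergence of the generating function of plane trees of bounded height \cite{BKR}. A change of regime at tails of order $t^{-2}$ is known for the survival of critical branching processes with long lifetimes \cite{Va,Sa}.

\textbf{Deviations of order $L^2$.}
Suppose that $t^2V(t)$ has a finite limit. Theorem \ref{thm:window} computes the Laplace transform throughout the gap, and shows that \eqref{leblanc} loses an explicit power of $L$ on $\delta E$. It gives the probability that a set of types has exactly $n$ points when $n\asymp L^2$, and the limit of the process given this event. When $t^2V(t)\to0$, that limit is a squared Bessel bridge with prescribed area. Square-root diffusions are known limits of nearly critical Hawkes processes \cite{JR}. Here the process is fixed and subcritical, and it is the conditioning that makes it critical. The link between Bessel bridges and Sturm-Liouville equations is that of Pitman and Yor \cite{PY}.

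\textbf{The shape of extreme windows.}
Let the count tend to infinity first, and then $L$. Theorem \ref{thm:shape} shows that the rescaled points have density $2\sin^2(\pi x)$ if $t^2V(t)\to0$, and a squared Bessel-function density if $t^2V(t)$ has a positive limit. They condense at the start of the window if $V$ is regularly varying with index in $(-2,0)$.

Section \ref{sec:settings} fixes the objects. Sections \ref{sec:main}, \ref{sec:window} and \ref{sec:shape} each state and prove one of these results. Appendix \ref{app} contains a renewal estimate and two lemmas on quadratic forms.

\section{Settings}\label{sec:settings}

\subsection{Hawkes processes and BGW trees}

The types are $1,\dots,M$. The functions $h_{ij}:(0,\infty)\to\R_+$ are integrable, $H=\int_0^\infty h$ and $\bar h(t)=\int_t^\infty h$. Throughout the paper,
\[
H\text{ is irreducible},\qquad 0<\spr(H)<1,\qquad \mu\in\R_+^M\setminus\{0\},
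\]
where $\spr$ is the spectral radius. The process $N=(N^i)_i$ is the stationary Hawkes process given by the cluster construction, with immigrants arriving on the whole line.

For $u\in\R_+^M$, let $T$ be the total weight of a cluster when each individual of type $j$ weighs $u_j$. Set $\Lap(u)_i=\log\E_i e^{T}$, where $i$ is the type of the root. Let $E$ be the set where $\Lap$ is finite and $\delta E=\{u\in E\mid \theta u\notin E\text{ for all }\theta>1\}$. We use the following facts from \cite[Theorems 3.1 and 5.6]{Le25}. The set $E$ is closed, convex and a neighbourhood of $0$ in $\R_+^M$. On $E$,
\begin{equation}\label{tree}
\Lap(u)=u+H(e^{\Lap(u)}-\ones),\qquad \spr\big(H\diag(e^{\Lap(u)})\big)\le1,
\end{equation}
and the spectral radius equals $1$ exactly on $\delta E$. Irreducibility and \eqref{tree} make $E$ bounded. So every nonzero weight has exactly one positive multiple in $\delta E$.

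\subsection{Quantities attached to a boundary weight}

Fix $u\in\delta E$ and put $y^*=\Lap(u)$. All entries of $y^*$ are positive. Define
\[
a(t)=h(t)\diag(e^{y^*}),\qquad A=\int_0^\infty a,\qquad \bar a(t)=\int_t^\infty a .
\]
By the Perron-Frobenius theorem there are positive vectors $\ell,r$ with $\ell\trp A=\ell\trp$, $Ar=r$ and $\ell\cdot u=1$. Set
\[
b(t)=\bar h(t)(e^{y^*}-\ones),\qquad V(t)=\ell\cdot b(t).
\]
Then $V(t)$ is comparable to $\max_{i,j}\bar h_{ij}(t)$, so $o$ and $O$ conditions on $V$ do not depend on $u$. When $V$ is integrable, $A_1=\int_0^\infty t\,a(t)dt$ is finite and we define
\begin{equation}\label{constants}
m=\ell\trp A_1r,\qquad \sigma^2=\sum_i\ell_ir_i^2,\qquad D=\frac{2m^2}{\sigma^2},\qquad \kappa=\frac{D}{m}\sum_i\mu_ie^{y_i^*}r_i .
\end{equation}
Neither $D$ nor $\kappa$ depends on the normalisation of $r$. Finally, $X_L=u\cdot N([0,L))$.

\subsection{The fixed-point equation of a window}

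We read time backwards from the right end of the window. Let $f:(0,\infty)\to\R^M$ be bounded, measurable and zero on $(L,\infty)$. A point of type $i$ at time $x<L$ receives the weight $f_i(L-x)$, and later points receive weight $0$. Let $N\langle f\rangle$ be the total weight of $N$. Let $e^{y_i(t)}$ be the exponential moment of the weight of a cluster whose root has type $i$ and is born at $L-t$. Campbell's formula gives the classical identities \cite{HO,KLM21}
\begin{equation}\label{campbell}
y=f+h\star(e^y-\ones),\qquad \log\E\, e^{N\langle f\rangle}=\int_0^\infty\mu\cdot(e^{y(t)}-\ones)\,dt,
\end{equation}
where $h\star g(t)=\int_0^th(s)g(t-s)ds$ and the value $+\infty$ is allowed. By Jensen's inequality $y$ is bounded below. We always write $z=y-y^*$ and $q=e^z-\ones$. Subtracting \eqref{tree} gives
\begin{equation}\label{eqz}
z=f-u-b+a\star q .
\end{equation}

Suppose that $f=\theta u\,\ind_{(0,L]}$ with $\theta\ge0$. For $t\le L$, $y(t)$ only involves the individuals born less than $t$ after the root. It therefore does not depend on $L\geq t$, it is nondecreasing in $t$ and $\theta$, and it tends to $\Lap(\theta u)$ as $t\to\infty$. For $\theta=1$ we denote by $z^0,q^0$ the functions on $(0,\infty)$ so obtained. They increase to $0$.

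\subsection{Notation}

Functions, products, absolute values and the order $\preceq$ act entrywise on vectors. We write $\ones=(1,\dots,1)$, $\|\cdot\|$ for the maximum norm, and $\Phi(z)=e^z-1-z$. The constants $c,C>0$ may change from line to line and do not depend on $L$. Limits are taken as $L\to\infty$ unless stated otherwise. For regular variation and Karamata's theorems we refer to \cite{BGT}.

\section{The critical weight of a long window}\label{sec:main}

\subsection{Main result on the critical weight}

Define
\[
\theta_L^-=\liminf_{x\to\infty}\frac{-\log\Pb(X_L\ge x)}{x},\qquad \theta_L^+=\limsup_{x\to\infty}\frac{-\log\Pb(X_L\ge x)}{x}.
\]
Thus $\theta_L^-=\sup\{\theta\mid\E e^{\theta X_L}<\infty\}$. When $V$ is integrable, let
\[
\lambda_L=\min\Big\{\int_0^L\big(D\varphi'^2+V\varphi^2\big)\ \Big|\ \varphi\in H_0^1(0,L),\ \int_0^L\varphi^2=1\Big\}.
\]
Note that $\lambda_L\ge D\pi^2/L^2$ and $\lambda_L\to0$.

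\begin{theorem}\label{thm:main}
Let $u\in\delta E$. Then $1\le\theta_L^-\le\theta_L^+$ and $\theta_L^+\to1$. Moreover the following holds.
\begin{enumerate}
\item If $V(t)=o(t^{-4/3})$, then $\theta_L^\pm-1\sim\lambda_L$.
\item If $V$ is regularly varying with index $-p$, where $0\le p<2$, then $\theta_L^\pm-1\sim V(L)$.
\item For every $\alpha\in(0,1)$ and $K_0<\infty$, there is a single-type kernel of mass $\alpha$ with $V(t)=O(t^{-4/3})$ and $\limsup_L(\theta_L^--1)/\lambda_L\ge K_0$.
\end{enumerate}
\end{theorem}

The eigenvalue is asymptotically explicit under the condition
\begin{equation}\label{square}
t^2V(t)\xrightarrow[t\to\infty]{}v\in[0,\infty).
\end{equation}
It holds with $v=0$ if $\int t^2h(t)dt$ is finite. Under \eqref{square} we set $\nu=\sqrt{1/4+v/D}$ and denote by $j_1<j_2<\cdots$ the positive zeros of the Bessel function $J_\nu$. If $v=0$, then $j_k=k\pi$.

\begin{corollary}\label{cor}
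Under \eqref{square}, $\theta_L^\pm=1+(Dj_1^2+o(1))L^{-2}$.
\end{corollary}

\begin{proof}
For $\gamma$ continuous on $[0,1]$, let
\[
e(\gamma)=\min\Big\{\int_0^1\big(D\varphi'^2+(vs^{-2}-\gamma)\varphi^2\big)ds\ \Big|\ \varphi\in H^1_0(0,1),\ \int_0^1\varphi^2=1\Big\}.
\]
Define $e_L(\gamma)$ in the same way with $L^2V(Ls)$ in place of $vs^{-2}$. We have $L^2V(Ls)\le Cs^{-2}$ and $L^2V(Ls)\to vs^{-2}$. Hence
\begin{equation}\label{eigconv}
e_L(\gamma)\to e(\gamma).
\end{equation}
Indeed, Hardy's inequality and dominated convergence give the upper bound. Weak compactness of minimisers in $H^1_0$ and Fatou's lemma give the lower bound. Now $e_L(0)=L^2\lambda_L$, and $e(0)=Dj_1^2$ with ground state $\sqrt s\,J_\nu(j_1s)$.
\end{proof}

\begin{remark}\label{rem:single}
Take one type and $h=\alpha k$, where $k$ is a probability density with mean $\tau$ and tail $\bar k$. Then $u=\alpha-1-\log\alpha$, $uD=2\tau^2$, $uV=(1-\alpha)\bar k$ and $\kappa=2\mu\tau/\alpha$. If $k$ has finite variance, the critical exponent of $N([0,L))$ is
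\[
\alpha-1-\log\alpha+\frac{2\pi^2\tau^2+o(1)}{L^2}.
\]
The leading correction depends on neither $\alpha$ nor $\mu$.
\end{remark}

\begin{remark}\label{rem:exp}
If $k$ is exponential, \eqref{campbell} becomes a scalar differential equation. The critical exponent $\vartheta$ of $N([0,L))$ then solves $L/\tau=\int_0^{x_+}(\alpha(e^{\vartheta+x}-1)-x)^{-1}dx$, where $x_+$ is the positive root of $x=\alpha(e^x-1)$. Expanding the denominator at its minimum confirms the constant $2\pi^2\tau^2$. This is the usual passage time near a saddle-node bifurcation.
\end{remark}

\begin{remark}
Stationarity matters. If $h$ vanishes near $0$, a process started empty at time $0$ has a bounded number of generations in $[0,L)$, and all its exponential moments are finite.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

The lower bounds come from supersolutions of \eqref{eqz}. For the upper bounds we integrate \eqref{eqz} against the square of a test function. We first collect three lemmas.

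\begin{lemma}\label{lem:comp}
\leavevmode
\begin{enumerate}
\item If $\bar z\succeq-y^*$ is bounded and $\bar z\succeq f-u-b+a\star(e^{\bar z}-\ones)$ on $(0,\infty)$, then $z\preceq\bar z$.
\item There are $\delta_0,C>0$, independent of $f$ and $L$, such that $z\preceq\delta_0\ones$ implies
\[
\int_L^\infty\mu\cdot(e^y-\ones)\le C\int_0^LV,\qquad\text{and hence}\qquad\E\, e^{N\langle f\rangle}<\infty.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Picard iterates of the first equation in \eqref{campbell}, started at $0$, are the log-Laplace transforms of clusters cut after finitely many generations. By induction they stay below $y^*+\bar z$. Fatou's lemma gives (1).

Choose $\delta_0$ so that $k_i=(e^{y_i^*+\delta_0}-1)/(y_i^*+\delta_0)<e^{y_i^*}$ for all $i$. Then $\spr(H\diag(k))<1$ and $e^y-\ones\preceq\diag(k)y^+$. By \eqref{campbell}, $I=\int_L^{L'}y^+$ satisfies
\[
I\preceq C\int_0^L\bar h(t)\ones\,dt+H\diag(k)I .
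\]
Solving for $I$ and letting $L'\to\infty$ gives (2).
\end{proof}

\begin{lemma}\label{lem:decay}
Let $q:\R\to[-1,0]^M$ be nondecreasing. Suppose that for $t>0$,
\begin{equation}\label{hom}
q(t)=e^{z(t)}-\ones,\qquad z(t)=\int_0^\infty a(s)q(t-s)ds .
\end{equation}
If $V(t)=o(t^{-4/3})$, then $\|q(t)\|=o(t^{-2/3})$. If $V(t)=O(t^{-2})$, then $\|q(t)\|=O(t^{-1})$. This applies to $q^0$, extended to $(-\infty,0]$ by the value $e^{-y^*}-\ones$.
\end{lemma}

\begin{proof}
The last assertion follows from $\bar a(t)(e^{-y^*}-\ones)=-b(t)$. Since $\ell\trp A=\ell\trp$, \eqref{hom} gives
\begin{equation}\label{flux}
\ell\cdot\Phi(z(t))=\int_0^\infty\ell\trp a(s)\big(q(t)-q(t-s)\big)ds .
\end{equation}
The left side is at least $c\|q(t)\|^2$. Integrate over $t\in(2R,3R)$. Each entry of $\int_{2R}^{3R}(q(t)-q(t-s))dt$ is at most $s\|q(R)\|$ if $s\le R$, and at most $R$ otherwise. As $A_1$ is finite,
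\[
\|q(3R)\|^2\le C\|q(R)\|/R+CV(R).
\]
Let $p=4/3$ or $p=2$ according to the case, and $x(R)=R^{p/2}\|q(R)\|$. Then
\[
x(3R)^2\le CR^{p/2-1}x(R)+CR^pV(R).
\]
By induction $x$ is bounded on $[1,\infty)$. In the first case the right side then tends to $0$.
\end{proof}

The next lemma uses the immigrants that arrive before the window.

\begin{lemma}\label{lem:apriori}
There is $B<\infty$ such that, for $L\ge2$, $0\le\theta<\theta_L^+$ and $f=\theta u\,\ind_{(0,L]}$, we have $y\preceq B\ones$ on $(0,L-1]$.
\end{lemma}

\begin{proof}
When $H_{ij}>0$, choose $s_{ij}$ such that $h_{ij}$ has positive integral on both $(s_{ij}-\frac12,s_{ij})$ and $(s_{ij},s_{ij}+\frac12)$. An individual of type $i$ born in a unit interval $I$ then has at least two children of type $j$ in $I+s_{ij}$ with probability at least some fixed $p_0>0$.

Fix a type $i$ and $k\ge1$. There is a path of types $i_0\to\dots\to i_J=i$ with $\mu_{i_0}>0$ and $k\le2^J\le Ck$. Translate a unit interval along this path by the numbers $s_{ij}$, so that it ends at $[0,1)$. Consider the event that an immigrant of type $i_0$ arrives in the first interval and starts a complete binary tree following these types and intervals. Its probability is at least $(1-e^{-\mu_{i_0}})p_0^{2^J}\ge e^{-Bk}$, with $B$ independent of $i$ and $k$.

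On this event, $[0,1)$ contains $k$ individuals of type $i$ and generation $J$. Their clusters are independent of the event and of each other. Keeping only the individuals born less than $L-1$ after each of these roots, we get
\[
\Pb(X_L\ge x)\ge e^{-Bk}\,\Pb(S_k\ge x),
\]
where $S_k$ is a sum of $k$ independent copies of a variable $Z\geq0$ with $\E e^{\theta Z}=e^{y_i(L-1)}$. Replacing $(k,x)$ by $(nk,nx)$ gives $\Pb(X_L\ge nx)\ge e^{-Bkn}\Pb(S_k\ge x)^n$. Letting $n\to\infty$, and using the monotonicity of the tail of $X_L$, we obtain
\[
\Pb(S_k\ge x)\le e^{Bk-\theta_L^+x},\qquad x>0.
\]
Hence $e^{ky_i(L-1)}=\E e^{\theta S_k}$ is at most $e^{Bk}$ times a factor independent of $k$. Letting $k\to\infty$ gives $y_i(L-1)\le B$, and $y$ is nondecreasing on $(0,L]$.
\end{proof}

Inequality \eqref{leblanc} gives $\theta_L^-\ge1$. If $0<\theta<\theta_L^+$ for arbitrarily large $L$, Lemma \ref{lem:apriori} gives $\Lap(\theta u)\preceq B\ones$, so $\theta\le1$. This proves that $\theta_L^+\to1$.

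\textbf{Lower bounds.}
We allow the weight to vary in time, as Section \ref{sec:shape} will require.

\begin{proposition}\label{prop:super}
Let $\gamma:[0,1]\to\R$ be continuous, let $c_0>0$, and let $0<\delta=\delta_L\to0$. Put $f(t)=(1+\delta^2\gamma(t/L))u$ on $(0,L]$. Assume one of the following.
\begin{enumerate}
\item[(i)] $V$ is integrable, $\liminf\delta L>0$, and for large $L$ and all $\varphi\in H^1_0(0,L)$,
\[
\int_0^L(D\varphi'^2+V\varphi^2)\ge\delta^2\int_0^L(\gamma(t/L)+c_0)\varphi^2dt .
\]
\item[(ii)] $V$ is regularly varying with index $-p\le0$, $\delta^2=V(L)$, and $\gamma(s)+c_0\le s^{-p}$ on $(0,1]$.
\end{enumerate}
Then, for large $L$, we have $z\preceq C\delta\ones$ on $(0,\infty)$ and $\E\, e^{N\langle f\rangle}<\infty$.
\end{proposition}

\begin{proof}
Let $w=1/\delta$ in case (i) and $w=L$ in case (ii). Put $S=L/w$, $\tilde b(s)=\delta^{-2}b(ws)$ and $W=\ell\cdot\tilde b$. Let $\tilde\gamma(s)=\gamma(\min(s/S,1))$. For $K$ large and $\eta$ small, both independent of $L$, define on $\R$
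\[
\phi_0(s)=\begin{cases}\tilde\gamma(s)u-(1-\eta)\min\big(1,K/W(s)\big)\tilde b(s),&0<s\le S+\eta,\\ -Ku,&\text{otherwise,}\end{cases}
\]
and $P=-\ell\cdot\phi_0$. These functions are bounded uniformly in $L$. We take $\eta$ so small that $\tilde\gamma$ oscillates by at most $c_0/4$ on intervals of length $\eta$. Fix a smooth probability density $\varrho$ supported in $(0,\eta)$ and set
\[
\phi(s)=\int\varrho(s')\phi_0(s+s')ds'+\frac{c_0}4u .
\]
Since $\tilde b$ is nonincreasing, $\phi\succeq\tilde\gamma u-(1-\eta)\tilde b$ on $(0,S]$ and $\phi\succeq-Cu-(1-\eta)\tilde b$ on $(S,\infty)$. So, for large $L$,
\begin{equation}\label{source}
f(t)-u-(1-\eta)b(t)\preceq\delta^2\phi(t/w),\qquad t>0.
\end{equation}

\emph{A scalar supersolution.} In case (i), Lemma \ref{lem:walls} shows that the form $\int(D\varphi'^2+(P-c_0/2)\varphi^2)$ is nonnegative on $H^1(\R)$. The equation $D\varphi''=(P-c_0/2)\varphi$ is then disconjugate and has a positive solution on $\R$; see \cite[Section XI.6]{Ha}. The function $\zeta_0=-D\varphi'/(m\varphi)$ satisfies
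\[
m\zeta_0'=\tfrac12\sigma^2\zeta_0^2+\ell\cdot\phi_0+c_0/2 .
\]
It blows up in neither time direction, so $\frac12\sigma^2\zeta_0^2\le\sup|P-c_0/2|$. Let $\zeta(s)=\int\varrho(s')\zeta_0(s+s')ds'$. By Jensen's inequality, the vector
\[
F=\phi-\zeta'A_1r+\tfrac12\zeta^2Ar^2
\]
satisfies $\ell\cdot F\le-c_0/4$.

In case (ii), $W$ is nonincreasing and tends to $s^{-p}$ locally uniformly on $(0,\infty)$. Thus $P\ge c_0/2$ everywhere, for suitable $K,\eta$ and large $L$. We take $\zeta=0$ and $F=\phi$, and again $\ell\cdot F\le-c_0/4$. In both cases $\zeta,\zeta',\zeta'',F,F'$ are bounded uniformly in $L$.

\emph{The vector supersolution.} The range of $\mathrm{Id}-A$ is $\ell^\perp$. So there is $\chi$, a fixed linear function of $F$, with $(\mathrm{Id}-A)\chi=F-\frac{\ell\cdot F}{\ell\cdot r}r$. For $t\in\R$ put
\[
\bar z(t)=\delta\zeta(t/w)r+\delta^2\chi(t/w).
\]
Taylor's formula and dominated convergence give, uniformly in $t$,
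\[
\int_0^\infty a(s)(e^{\bar z(t-s)}-\ones)ds=\big[\delta\zeta r+\delta^2(A\chi+F-\phi)\big](t/w)+o(\delta^2).
\]
In case (i), the remainder of the first order term is at most $C\delta^2\int\|a(s)\|\min(s,\delta s^2)ds$, so only a first moment is used. Since $(\mathrm{Id}-A)\chi-F\succeq cr$, for large $L$ we get
\[
\bar z(t)\succeq\delta^2\phi(t/w)+\int_0^\infty a(s)(e^{\bar z(t-s)}-\ones)ds .
\]
The part of this integral over $s>t$ is bounded below by $-C\delta\bar a(t)\ones\succeq-\eta b(t)$. Together with \eqref{source}, this shows that $\bar z$ satisfies the hypothesis of Lemma \ref{lem:comp}(1). Lemma \ref{lem:comp}(2) concludes.
\end{proof}

Take $\gamma\equiv1-c_0$ with $c_0$ small, and $\delta^2=\lambda_L$ or $\delta^2=V(L)$. This gives the lower bounds on $\theta_L^-$ in points (1) and (2).

\textbf{Upper bounds.}
Let $\delta^2=\lambda_L$ in point (1) and $\delta^2=V(L)$ in point (2). Suppose, for a contradiction, that $\theta=1+\lambda\delta^2<\theta_L^+$ along a sequence $L\to\infty$, with $\lambda>1$ fixed. Let $f=\theta u\,\ind_{(0,L]}$. On $(0,L-1]$ we have $z^0\preceq z\preceq B\ones$ by Lemma \ref{lem:apriori}, and hence $\Phi(z)\succeq cq^2$.

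Let $\psi$ be smooth with compact support in $(0,L-1)$. Let $\tau_j$ have the probability density $(\ell\trp a)_j/\ell_j$, so that $\Pb(\tau_j>t)\le CV(t)$. Put $\Delta_j(t)=\psi(t+\tau_j)-\psi(t)$. Multiplying \eqref{eqz} by $\psi^2\ell\trp$ and integrating gives
\[
\int\psi^2\,\ell\cdot z=\int(\lambda\delta^2-V)\psi^2+\sum_j\ell_j\int_0^{L-1}q_j\,\E(\psi+\Delta_j)^2 .
\]
Expand the square and use $-q_j\le|q_j^0|$. This yields
\begin{equation}\label{test}
\int(\lambda\delta^2-V)\psi^2+\sum_j\ell_j\int\big(\psi^2\Phi(z_j)+2\psi q_j\E\Delta_j\big)\le\mathcal R:=\sum_j\ell_j\int_0^L|q^0_j|\,\E\Delta_j^2 .
\end{equation}
By Young's inequality, it follows that
\begin{equation}\label{test2}
\int(\lambda\delta^2-V)\psi^2+c\int\psi^2\|q\|^2\le\mathcal R+C\sum_j\int_{\supp\psi}(\E\Delta_j)^2 .
\end{equation}

\emph{Point (2).} Take $\psi(t)=\varphi(t/L)$ with $\varphi\in C_c^\infty(0,1)$. Then $|\Delta_j|\le C\min(1,\tau_j/L)$, and Karamata's theorem gives
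\[
\E\Delta_j^2\le CL^{-2}\int_0^LtV(t)dt\le CV(L).
\]
Since $q^0(t)\to0$, we get $\mathcal R=o(LV(L))$. For each fixed $R$, the Cauchy-Schwarz inequality gives $\E|\Delta_j|\le CR/L+C\sqrt{V(R)V(L)}$. As $L^{-2}=o(V(L))$, this shows that $(\E\Delta_j)^2=o(V(L))$ uniformly. Dividing \eqref{test2} by $LV(L)$ yields $\int(\lambda-s^{-p})\varphi^2\le0$. This is false for a nonzero $\varphi$ supported near $1$.

\emph{Point (1).} Put $W_L(x)=\delta^{-2}V(L-x/\delta)$ for $0<x<\delta L$, and $W_L(x)=\infty$ for $x\ge\delta L$. These functions are nondecreasing. By Helly's theorem we may assume that $W_L\to W$ pointwise in $[0,\infty]$. Let $x_0=\sup\{x\mid W(x)<\infty\}$. The choice $\delta^2=\lambda_L$ makes the ground state energy for $W_L$ equal to $1$. By Lemma \ref{lem:limit}, $x_0>0$, and we reach a contradiction if we prove
\begin{equation}\label{goal}
\lambda\int\varphi^2\le\int(D\varphi'^2+W\varphi^2),\qquad\varphi\in C_c^\infty(0,x_0).
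\end{equation}

Take $\psi(t)=\varphi(\delta(L-t))$. We first show that $\mathcal R=o(\delta)$. Choose $\eta>0$ with $x_1=\eta+\max\supp\varphi<x_0$. For large $L$, $W_L(x_1)$ is bounded, and in particular $\delta L>x_1$. If $t<\eta/\delta$, then $\psi(t)=0$, and $\Delta_j(t)\ne0$ forces $\tau_j\ge L-x_1/\delta$. These $t$ contribute at most
\[
C\delta^2W_L(x_1)\int_0^{\eta/\delta}\|q^0\|=o(\delta).
\]
For $t\ge\eta/\delta$, Lemma \ref{lem:decay} gives $\|q^0(t)\|=o(\delta^{2/3})$, while
\[
\int_\R\E\Delta_j^2\,dt\le\frac C\delta\,\E\min(1,\delta\tau_j)^2\le C\delta\int_0^{1/\delta}tV(t)dt=o(\delta^{1/3}).
\]
So $\mathcal R=o(\delta)$. This is the only step that needs the exponent $4/3$.

Write $x=\delta(L-t)$ and $\zeta_L(x)=q(t)/\delta$. Uniformly in $t$, we have $\E\Delta_j=-\delta\varphi'(x)\E\tau_j+o(\delta)$. Dividing \eqref{test2} by $\delta$ shows that $\int\varphi^2\|\zeta_L\|^2dx$ is bounded, for every such $\varphi$. The entries of $\zeta_L$ are monotone, so they are locally bounded on $(0,x_0)$, uniformly in large $L$. We may assume that $\zeta_L\to\zeta$ pointwise there.

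Divide \eqref{eqz} by $\delta$, at a continuity point $x$ of $\zeta$. The term $(f-u-b)/\delta$ is $O(\delta)$. For fixed small $\eta'>0$, the delays larger than $\eta'/\delta$ contribute at most $CV(\eta'/\delta)/\delta\to0$ to the convolution. The other delays contribute $A\zeta(x)+o(1)$, by dominated convergence. Therefore $\zeta=A\zeta$ almost everywhere, that is, $\zeta=\xi r$ for a scalar function $\xi$.

Now divide \eqref{test} by $\delta$ and pass to the limit. Since $\sum_j\ell_jr_j\E\tau_j=m$,
\[
\int(\lambda-W)\varphi^2+\int\big(\tfrac12\sigma^2\xi^2\varphi^2-2m\xi\varphi\varphi'\big)\le0 .
\]
The second integrand is at least $-D\varphi'^2$. This proves \eqref{goal}, and point (1).

\textbf{Optimality of the exponent.}
With one type, $a$ is a probability density, $h=\alpha a$ and $b=(1-\alpha)\bar a$. Given $K$, let $t_{n+1}=t_n^2$ and $p_n=Kt_n^{-4/3}$ for $n\ge1$. Choose $t_1$ so large that $\sum_{n\ge1}p_n(t_n+1)\le1$, and take
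\[
a=\Big(1-\sum_{n\ge1}p_n\Big)\ind_{(0,1)}+\sum_{n\ge1}p_n\ind_{(t_n,t_n+1)} .
\]
Then $V(t)=O(t^{-4/3})$, and the mean of $a$ is at most $2$. Let $L=2t_n$ with $n$ large. On $(t_n+1,L)$ we have $V=O(t_n^{-8/3})$. A sine test function on this interval gives $\lambda_L\le Ct_n^{-2}$, with $C$ depending only on $\alpha$.

Put $\varepsilon=\sqrt{(1-\alpha)p_n/2}$, $f=(u+p_n\varepsilon/2)\ind_{(0,L]}$ and $\bar z=-\varepsilon\ind_{(0,t_n]}$. We check the hypothesis of Lemma \ref{lem:comp}(1). For $t\le t_n$ we have $\bar a(t)\ge p_n$, so
\[
f-u-b+a\star(e^{\bar z}-1)\le\frac{p_n\varepsilon}2-\varepsilon+\frac{\varepsilon^2}2-(1-\alpha-\varepsilon)p_n\le-\varepsilon .
\]
For $t_n<t\le L$, each delay $s\in(t_n,t_n+1)$ has $t-s<t_n$. These delays contribute at most $-p_n\min(1-\alpha,1-e^{-\varepsilon})\le-p_n\varepsilon/2$ to $-b+a\star(e^{\bar z}-1)$, and all other contributions are nonpositive. For $t>L$ every term is nonpositive. Lemma \ref{lem:comp} now gives
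\[
\theta_L^--1\ge\frac{p_n\varepsilon}{2u}=cK^{3/2}t_n^{-2},
\]
with $c$ depending only on $\alpha$. Taking $K$ large proves point (3). \qed

\section{Deviations of order $L^2$}\label{sec:window}

\subsection{Limit theorems at the critical weight}

In this section we assume \eqref{square}. Let $\mathcal Z_L=\E e^{X_L}$, and let $\Pb_L^*$ have density $e^{X_L}/\mathcal Z_L$ with respect to $\Pb$. Define random measures on $[0,1]$ by
\[
\Xi_L^i=L^{-2}\sum_{x\in N^i\cap[0,L)}\delta_{x/L},\qquad 1\le i\le M.
\]
Let $\beta$ be the nonnegative solution on $[0,1)$ of
\begin{equation}\label{sde}
d\beta_x=\Big(2\kappa-\frac{2\nu+1}{1-x}\beta_x\Big)dx+2\sqrt{\beta_x}\,dB_x,\qquad\beta_0=0,
\end{equation}
driven by a Brownian motion. When $v=0$, this is the squared Bessel bridge of dimension $2\kappa$ from $0$ to $0$. Put
\[
\Xi^i(dx)=\frac{\ell_i}{2D}\beta_x\,dx,\qquad Y=\frac1{2D}\int_0^1\beta_x\,dx .
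\]

\begin{theorem}\label{thm:window}
Let $u\in\delta E$ and assume \eqref{square}.
\begin{enumerate}
\item The function $L\mapsto\mathcal Z_L\exp\big(-L\mu\cdot(e^{y^*}-\ones)\big)$ is regularly varying with index $-\kappa(\nu+\frac12)$.
\item Under $\Pb_L^*$, $\Xi_L$ converges in law to $\Xi$ for the weak topology. For every $\lambda<Dj_1^2$,
\begin{equation}\label{det}
\frac{\E\, e^{(1+\lambda/L^2)X_L}}{\E\, e^{X_L}}\longrightarrow\E e^{\lambda Y}=\prod_{k\ge1}\Big(1-\frac\lambda{Dj_k^2}\Big)^{-\kappa}.
\end{equation}
The variable $Y$ has a continuous density $\rho$, which is positive on $(0,\infty)$.
\item Suppose that $u=\vartheta\ones_S$, a multiple of the indicator vector of a nonempty set $S$ of types. Then, uniformly in $n\in\vartheta\N$,
\[
\Pb(X_L=n)=\mathcal Z_L\,e^{-n}\,\frac{\vartheta}{L^2}\big(\rho(n/L^2)+o(1)\big).
\]
If $n/L^2\to x\in(0,\infty)$, the law of $\Xi_L$ under $\Pb(\,\cdot\mid X_L=n)$ converges to the law of $\Xi$ given $Y=x$, in the version that is continuous in $x$.
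\end{enumerate}
\end{theorem}

\begin{remark}
Point (1) describes the ratio of the two sides of \eqref{leblanc} on $\delta E$. When $v=0$, this ratio is $L^{-\kappa+o(1)}$, and the limit in \eqref{det} is $\big(\sqrt{\lambda/D}/\sin\sqrt{\lambda/D}\big)^\kappa$.
\end{remark}

\begin{remark}
In the setting of Remark \ref{rem:single}, with finite variance, points (1) and (3) give, for integers $n\asymp L^2$,
\[
\Pb\big(N([0,L))=n\big)=\exp\Big(-(\alpha-1-\log\alpha)n+\frac{1-\alpha}\alpha\mu L\Big)L^{-2-2\mu\tau/\alpha+o(1)} .
\]
For $n\asymp L$, the prefactor found in \cite{GZ} for the process started empty has order $L^{-1/2}$. At the scale $L^2$ its exponent depends on the parameters.
\end{remark}

\begin{remark}
For $2\kappa=1$, $\beta$ is the square of a so-called $\alpha$-Wiener bridge with parameter $\nu+\frac12$. The role of the zeros of $J_\nu$ in its $L^2$ norm is known from \cite{BI}.
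\end{remark}

\subsection{Proof of Theorem \ref{thm:window}}

We need the exact decay of $q^0$. The next lemma is a multitype counterpart of the survival asymptotics of \cite{Va,Sa}.

\begin{lemma}\label{lem:exact}
As $t\to\infty$, $t\,q^0(t)\to-\frac Dm(\nu+\frac12)r$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:decay}, $\|q^0(t)\|\le C/(1+t)$. Let $I(t)=\int_t^\infty\ell\cdot\Phi(z^0)$. Integrating \eqref{flux} gives
\begin{equation}\label{I}
I(t)=-\int_0^\infty\ell\trp\bar a(s)q^0(t-s)ds=-\int_0^t\ell\trp\bar a(s)q^0(t-s)ds+\int_t^\infty V .
\end{equation}
By monotonicity, $I\ge c\|q^0\|$. Thus $-I'\le CI^2$, and $I(0)>0$ gives $I(t)\ge c/(1+t)$.

From any sequence $L\to\infty$ extract one along which the monotone functions $s\mapsto Lq^0(Ls)$ converge on $(0,\infty)$. As in the proof of \eqref{goal}, the limit is almost everywhere $\xi r$, with $-C/s\le\xi(s)\le0$. Multiply \eqref{I} by $L$ at $t=Ls$. The part of the convolution over $(t/2,t)$ is then $O(L^{-1}\log L)$. Dominated convergence gives, almost everywhere,
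\[
J(s):=\frac{\sigma^2}2\int_s^\infty\xi^2=-m\xi(s)+\frac vs,\qquad c\le sJ(s)\le C .
\]
The function $Q(s)=sJ(s)-v$ is therefore nonnegative, bounded, and solves
\[
sQ'=Q+v-Q^2/D .
\]
This equation is autonomous in $\log s$, with equilibria $Q_\pm=D(\frac12\pm\nu)$. Every bounded solution other than $Q_+$ tends to $Q_-$ as $s\to0$. If $v>0$, then $Q_-<0\le Q$. If $v=0$, then $Q_-=0<c\le Q$. Hence $Q\equiv Q_+$ and $\xi(s)=-Q_+/(ms)$. This limit is continuous and does not depend on the subsequence, so the convergence holds at $s=1$.
\end{proof}

\textbf{(1):} Let $z^u=y^u-y^*$ correspond to $f=u\ind_{(0,L]}$. Then $z^u\preceq0$, and $z^u=z^0$ on $(0,L]$. By \eqref{campbell},
\[
\log\mathcal Z_L-L\mu\cdot(e^{y^*}-\ones)=\int_0^L\sum_i\mu_ie^{y_i^*}q_i^0(t)dt+\int_L^\infty\mu\cdot(e^{y^u}-\ones).
\]
The last integral accounts for the clusters rooted before time $0$, so it is nondecreasing in $L$. It is bounded by Lemma \ref{lem:comp}(2), and hence converges. By Lemma \ref{lem:exact}, the first integrand is asymptotic to $-\kappa(\nu+\frac12)/t$. This proves (1).

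\textbf{(2):} Let $g:[0,1]\to\R^M$ be continuous, with either $g\preceq0$, or $g\equiv\lambda u$ and $0<\lambda<Dj_1^2$. Let $f(t)=u+L^{-2}g(t/L)$ on $(0,L]$. Then $N\langle f\rangle=X_L+\Xi_L[g]$, where $\Xi_L[g]=\sum_i\int g_i(1-x)\Xi_L^i(dx)$.

We have $z\preceq CL^{-1}\ones$ for large $L$. If $g\preceq0$, this follows from $z\preceq z^u$. Otherwise it follows from \eqref{eigconv} and Proposition \ref{prop:super}(i) with $\delta=1/L$. The difference $d=z-z^u$ is bounded and solves
\begin{equation}\label{eqd}
d=L^{-2}g(\cdot/L)\ind_{(0,L]}+a\star(e^z-e^{z^u}).
\end{equation}

\emph{A uniform bound.} Let $d^*(t)=\sup_{(0,t]}\|d\|$ and $U=\sum_{n\ge0}a^{\star n}$. Since $|e^z-e^{z^u}|\preceq e^{C/L}|d|$,
\[
|d|\preceq C(L^{-2}+L^{-1}d^*)\ones+a\star|d|,\qquad\text{hence}\qquad |d|\preceq C\,U\star\big((L^{-2}+L^{-1}d^*)\ones\big).
\]
By Lemma \ref{lem:renewal}, $d^*(n)\le CnL^{-2}+CL^{-1}\sum_{k=1}^nd^*(k)$ for integers $n\geq1$. Gronwall's lemma gives
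\begin{equation}\label{dbound}
d^*(t)\le C(1+t)L^{-2},\qquad t\le2L .
\end{equation}

\emph{Roots inside the window.} On $(0,L]$, \eqref{dbound} and $\|q^0(t)\|\le C/(1+t)$ give
\[
F:=e^z-e^{z^0}-d=q^0d+\tfrac12d^2+O(L^{-3})=O(L^{-2}).
\]
By \eqref{eqd}, $d=U\star(L^{-2}g(\cdot/L)+F)-F$ there. Put $d_L(s)=Ld(Ls)$. Lemma \ref{lem:renewal} yields, uniformly in $s\in(0,1]$,
\[
d_L(s)=\frac rm\int_0^s\ell\cdot\Big(g(s')+Lq^0(Ls')d_L(s')+\tfrac12d_L(s')^2\Big)ds'+o(1).
\]
The integrand is bounded. So every sequence has a subsequence along which $d_L\to\psi r/m$ uniformly, with $\psi$ Lipschitz. By Lemma \ref{lem:exact}, writing $G=\ell\cdot g$,
\begin{equation}\label{riccati}
\psi'=G-\frac{2\nu+1}s\psi+\frac{\psi^2}D,\qquad\psi(0)=0 .
\end{equation}
The singular term is contracting, so two Lipschitz solutions satisfy $|\psi_1-\psi_2|'\le C|\psi_1-\psi_2|$ and coincide. Thus the whole family $d_L$ converges.

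\emph{Roots before the window.} For $t>L$, \eqref{eqz} gives $z\preceq-u+a\star q$, and $q\preceq CL^{-1}\ones$ everywhere. Thus $z_j\le-c$ on $(L,\infty)$ whenever $u_j>0$. If $z_j\le-c$ on $(L+R,\infty)$ and $\int_0^{R'}a_{ij}>0$, the same inequality gives $z_i\le-c'$ on $(L+R+R',\infty)$. By irreducibility there are $R,c>0$ such that $z\preceq-c\ones$ on $(L+R,\infty)$ for large $L$. The same holds for $z^u$.

On this half-line, $|e^z-e^{z^u}|\preceq e^{-c}|d|$, and $\spr(e^{-c}A)<1$. Integrating \eqref{eqd} as in Lemma \ref{lem:comp}(2) gives $\int_{L+R}^\infty\|d\|\le Cd^*(L+R)\int_0^\infty V$. With \eqref{dbound}, we get $\int_L^\infty\|d\|=O(1/L)$. By \eqref{campbell} we conclude that
\begin{equation}\label{laplim}
\log\E_L^*e^{\Xi_L[g]}=\int_0^\infty\sum_i\mu_ie^{y_i^*}(e^{z_i}-e^{z_i^u})\longrightarrow\frac\kappa D\int_0^1\psi .
\end{equation}

\emph{Identification of the limit.} Let $g\preceq0$, so that $\psi\le0$. By It\^o's formula, \eqref{sde} and \eqref{riccati},
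\[
\exp\Big(\frac1{2D}\int_0^xG(1-x')\beta_{x'}dx'+\frac{\psi(1-x)}{2D}\beta_x+\frac\kappa D\int_0^{1-x}\psi\Big),\qquad0\le x<1,
\]
is a local martingale, bounded by $1$. Since $\E\beta_x\le2\kappa$ and $\psi(0)=0$, letting $x\to1$ shows that the limit in \eqref{laplim} is $\log\E e^{\Xi[g]}$. Convergence of Laplace functionals gives convergence in law.

For $g\equiv\lambda u$ with $\lambda<Dj_1^2$, we have $G\equiv\lambda$. Let $\Omega(s)=\prod_k(1-\lambda s^2/(Dj_k^2))$. By the product formula for $J_\nu$, it solves $\Omega''+\frac{2\nu+1}s\Omega'+\frac\lambda D\Omega=0$. Hence $\psi=-D\Omega'/\Omega$, and the limit in \eqref{laplim} is $-\kappa\log\Omega(1)$. The values $\lambda\le0$ show that $Y$ has the law of $\sum_k\Gamma_k/(Dj_k^2)$, with independent Gamma variables $\Gamma_k$ of shape $\kappa$. This proves \eqref{det} for all $\lambda<Dj_1^2$.

The characteristic function of $Y$ decays faster than any power, so $Y$ has a continuous density $\rho$. It is the convolution of a Gamma density with a law on $\R_+$ whose support contains $0$. Hence $\rho>0$ on $(0,\infty)$.

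\textbf{(3):} For continuous $g\preceq0$, let $\chi_L(\omega)=\E_L^*e^{\Xi_L[g]+\mathrm i\omega X_L}$. We claim that, with constants independent of $g$,
\begin{equation}\label{fourier}
|\chi_L(\omega)|\le Ce^{-cL\sqrt{|\omega|}},\qquad|\omega|\le\pi/\vartheta .
\end{equation}
Let $\hat\Pb_i$ be the law of a cluster with root of type $i$, reweighted by $e^{T-y_i^*}$. Let $\Theta$ be the time from the birth of the root to the last birth.

Under $\Pb_L^*$, the clusters form a Poisson process whose intensity is the original one multiplied by $e^Z$, where $Z$ is the contribution of the cluster to $X_L$. Apply Campbell's formula and the inequality $1-k\cos x\ge\frac12(1-\cos x)$, valid for $0\le k\le1$. Keep only the clusters rooted in $[0,L/2)$ with $\Theta<L/2$, for which $Z=T$. We obtain
\begin{equation}\label{fourier2}
-\log|\chi_L(\omega)|\ge\frac L4\sum_i\mu_ie^{y_i^*}\Big(\hat\E_i(1-\cos\omega T)-2\hat\Pb_i(\Theta\ge L/2)\Big).
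\end{equation}
Decomposing at the first generation and using \eqref{tree}, the functions $q_i(t)=-\hat\Pb_i(\Theta\ge t)$ satisfy \eqref{hom}. So Lemma \ref{lem:decay} gives $\hat\Pb_i(\Theta\ge L/2)\le C/L$.

Next let $x_i=-\log\hat\E_ie^{-\varepsilon T}$, that is, $x=y^*-\Lap((1-\varepsilon)u)$. This vector tends to $0$ as $\varepsilon\downarrow0$, and solves $x=\varepsilon u+A(\ones-e^{-x})$. Hence $\ell\cdot\Phi(-x)=\varepsilon$ and $x-Ax=O(\varepsilon)$, so $x\sim\sqrt{2\varepsilon}\,r/\sigma$. Karamata's Tauberian theorem gives $\hat\Pb_i(T>t)\sim c_it^{-1/2}$ with $c_i>0$. Restricting to $\frac12<|\omega|T\le1$, we get $\hat\E_i(1-\cos\omega T)\ge c\sqrt{|\omega|}$ for small $\omega$. This extends to $|\omega|\le\pi/\vartheta$ because $\hat\Pb_i(T=\vartheta)>0$: the cluster may be a single line of descent that stops at its first individual with type in $S$. Now \eqref{fourier2} gives \eqref{fourier}.

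By point (2), $\chi_L(\omega/L^2)\to\E e^{\Xi[g]+\mathrm i\omega Y}$. Fourier inversion and \eqref{fourier} give, uniformly in $n\in\vartheta\N$,
\[
\frac{L^2}\vartheta\,\E_L^*\big[e^{\Xi_L[g]};X_L=n\big]=\frac1{2\pi}\int_{|\omega|\le\pi L^2/\vartheta}e^{-\mathrm i\omega n/L^2}\chi_L(\omega/L^2)d\omega=\rho_g(n/L^2)+o(1).
\]
Here $\rho_g$ is the continuous density of the measure $\E[e^{\Xi[g]};Y\in\cdot\,]$. The case $g=0$ is the local estimate.

The measures $\Pb$ and $\Pb_L^*$ are proportional on $\{X_L=n\}$. So the conditional Laplace functional of $\Xi_L$ tends to $\rho_g(x)/\rho(x)$. For $g=-\varepsilon\ones$ this ratio tends to $1$ as $\varepsilon\downarrow0$, by \eqref{fourier} and dominated convergence. The conditional laws are therefore tight, and they converge to a law with Laplace functional $g\mapsto\rho_g(x)/\rho(x)$. This functional is continuous in $x$ and, by the definition of $\rho_g$, is a version of $\E[e^{\Xi[g]}\mid Y=x]$. \qed

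\section{The shape of extreme windows}\label{sec:shape}

\subsection{Main result on the shape}

On the event $X_L>0$, define the weighted empirical distribution of the points of the window by
\[
\Pi_L=\frac1{X_L}\sum_iu_i\sum_{x\in N^i\cap[0,L)}\delta_{x/L}.
\]

\begin{theorem}\label{thm:shape}
Let $u\in\delta E$, and suppose that one of the following holds.
\begin{enumerate}
\item Condition \eqref{square} holds, and $\Pi$ is the probability on $[0,1]$ with density proportional to $(1-x)J_\nu(j_1(1-x))^2$. For $v=0$ this density is $2\sin^2(\pi x)$.
\item $V$ is regularly varying with index $-p$, where $0<p<2$, and $\Pi$ is the Dirac mass at $0$.
\end{enumerate}
Then, for every continuous $g:[0,1]\to\R$ and every $\eta>0$, there is $L_0$ such that for $L\ge L_0$,
\[
\limsup_{n\to\infty}\frac1n\log\Pb\big(|\Pi_L(g)-\Pi(g)|\ge\eta\ \big|\ X_L\ge n\big)<0 .
\]
\end{theorem}

\begin{remark}
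Here $n\to\infty$ with $L$ fixed. We make no claim about joint limits with $n/L^2\to\infty$, which lie between Theorems \ref{thm:window} and \ref{thm:shape}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:shape}}

In case (1), let $\delta=1/L$ and let $e(\gamma)$ be as in \eqref{eigconv}. In case (2), let $\delta^2=V(L)$ and $e(\gamma)=\min_{0<s\le1}(s^{-p}-\gamma(s))$. In both cases $\theta_L^+=1+(e(0)+o(1))\delta^2$, by Theorem \ref{thm:main} and Corollary \ref{cor}. Also, Proposition \ref{prop:super} applies to every continuous $\gamma$ with $e(\gamma)>0$.

Let $\check g(s)=g(1-s)$. As $\varepsilon\downarrow0$,
\[
e(\varepsilon\check g)=e(0)-\varepsilon\Pi(g)+o(\varepsilon).
\]
In case (1) this is the first order perturbation formula for a simple isolated eigenvalue. In case (2) it holds because the minimisers tend to $s=1$. So for some small $\varepsilon>0$, the function
\[
\gamma=e(0)+\varepsilon\big(\check g-\Pi(g)-\eta/2\big)
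\]
has $e(\gamma)>0$. Let $f$ be the corresponding weight in Proposition \ref{prop:super}, so that $\E e^{N\langle f\rangle}<\infty$ for large $L$. On the event $\Pi_L(g)\ge\Pi(g)+\eta$,
\[
N\langle f\rangle\ge\theta_L'X_L,\qquad\text{where }\theta_L'=1+\delta^2\big(e(0)+\varepsilon\eta/2\big).
\]
Markov's inequality gives
\[
\Pb\big(X_L\ge n,\ \Pi_L(g)\ge\Pi(g)+\eta\big)\le e^{-\theta_L'n}\,\E e^{N\langle f\rangle}.
\]
On the other hand, $\Pb(X_L\ge n)\ge e^{-\theta_L^+n-o(n)}$ as $n\to\infty$, and $\theta_L'>\theta_L^+$ for large $L$. The same argument applied to $-g$ completes the proof. \qed

\appendix

\section{}\label{app}

\subsection{A renewal estimate}

We use Stone's decomposition \cite[Section VII.1]{As}. The renewal measure of an absolutely continuous law on $(0,\infty)$ with finite mean $\tau$ is the sum of a finite measure and of a measure with a bounded density that tends to $1/\tau$ at infinity.

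\begin{lemma}\label{lem:renewal}
Suppose that $V$ is integrable, and let $U=\sum_{n\ge0}a^{\star n}$, where the term $n=0$ is the identity matrix times a unit mass at $0$. Then $\sup_t\|U([t,t+1])\|<\infty$. Moreover, uniformly over measurable $F$ with $\|F\|\le1$,
\[
\sup_{t\le L}\Big\|U\star F(t)-\frac rm\int_0^t\ell\cdot F\Big\|=o(L).
\]
\end{lemma}

\begin{proof}
The functions $a_{ij}(t)r_j/r_i$ form an irreducible semi-Markov kernel. Its embedded chain has invariant measure $(\ell_ir_i)_i$. The return time to $j$ is absolutely continuous, with mean $m/(\ell_jr_j)$. The measure $U_{ij}r_j/r_i$ is the delayed renewal measure of the visits to $j$ starting from $i$. So $U_{ij}$ is a finite measure plus a measure with a bounded density that tends to $r_i\ell_j/m$. Both claims follow.
\end{proof}

\subsection{Technical results on quadratic forms}

The first lemma replaces Dirichlet conditions and an unbounded potential by a bounded potential on $\R$.

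\begin{lemma}\label{lem:walls}
Let $c_0,\Gamma,S>0$. Let $W:(0,\infty)\to\R_+$ be nonincreasing and let $\gamma$ be measurable with $|\gamma|\le\Gamma$. Suppose that $\int(D\varphi'^2+(W-\gamma-c_0)\varphi^2)\ge0$ on $H_0^1(0,S)$. Put $P=(1-\eta)\min(W,K)-\gamma$ on $(0,S+\eta]$, and $P=K$ elsewhere. If $K$ is large and $\eta$ is small, depending only on $D,c_0,\Gamma$, then
\[
\int_\R\big(D\varphi'^2+(P-c_0/2)\varphi^2\big)\ge0,\qquad\varphi\in H^1(\R).
\]
\end{lemma}

\begin{proof}
Here constants depend only on $D,c_0,\Gamma$, and $o(1)$ refers to $K\to\infty$ and $\eta\to0$. It suffices to consider $\varphi\ge0$ with $\int\varphi^2=1$ and $\int(D\varphi'^2+P\varphi^2)\le c_0$. Since $P\ge-\Gamma$, we have $\|\varphi'\|_{L^2}\le C$.

Let $s_1=\sup(\{0\}\cup\{0<s\le S\mid W(s)>K\})$ and $I=(s_1,S)$. On the two half-lines outside $[s_1,S+\eta]$ we have $P\ge K/2-\Gamma$. There $\int\varphi^2\le C/K$, and $\sup\varphi^2\le2\|\varphi\|_{L^2}\|\varphi'\|_{L^2}\le CK^{-1/2}$. Consequently $\varphi\le\varepsilon:=C(K^{-1/4}+\eta^{1/2})$ on $I^c$, and $\int_{I^c}\varphi^2=o(1)$. The function
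\[
\tilde\varphi=\big(\varphi-\varepsilon(1-\operatorname{dist}(\cdot,I^c))^+\big)^+
\]
vanishes outside $I$. It satisfies $\tilde\varphi\le\varphi$, $\|\tilde\varphi-\varphi\|_{L^2}=o(1)$ and $\|\tilde\varphi'\|_{L^2}\le\|\varphi'\|_{L^2}+2\varepsilon$. As $W\le K$ on $I$,
\[
\int(D\varphi'^2+P\varphi^2)\ge(1-\eta)\int_I\big(D\tilde\varphi'^2+(W-\gamma)\tilde\varphi^2\big)-o(1)\ge c_0-o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:limit}
Let $W_n:(0,\infty)\to[0,\infty]$ be nondecreasing and converge pointwise to $W$. Suppose that for each $n$ some nonzero $\psi_n\in H_0^1(0,\infty)$ satisfies $\int(D\psi_n'^2+W_n\psi_n^2)\le\int\psi_n^2$. Then $x_0=\sup\{x\mid W(x)<\infty\}$ is positive. For every $\lambda>1$ there is $\varphi\in C_c^\infty(0,x_0)$ with
\[
\int(D\varphi'^2+W\varphi^2)<\lambda\int\varphi^2 .
\]
\end{lemma}

\begin{proof}
We use the standard IMS localisation formula. Choose $R$ with $\lambda'=1+D\pi^2/R^2<\lambda$. For integers $k$, let $\chi_k(x)=\sin(\pi x/R-k\pi/2)$ on $[kR/2,kR/2+R]$, and $\chi_k=0$ elsewhere. Then $\sum\chi_k^2=1$ and $\sum\chi_k'^2=\pi^2/R^2$ almost everywhere, so
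\[
\sum_k\int\big((\chi_k\psi_n)'\big)^2=\int\psi_n'^2+\frac{\pi^2}{R^2}\int\psi_n^2 .
\]
Some nonzero $\chi_k\psi_n$ therefore has Rayleigh quotient at most $\lambda'$ for $W_n$. Translating it to the left into $[0,R]$ does not increase this quotient, because $W_n$ is nondecreasing.

After normalisation in $L^2$, these functions are bounded in $H_0^1(0,R)$. A subsequence converges weakly and uniformly to a normalised function $\psi$. By Fatou's lemma, the quotient of $\psi$ for $W$ is at most $\lambda'$. In particular $\psi$ vanishes on $[x_0,\infty)$, and $x_0>0$. For small $\varepsilon>0$, $(|\psi|-\varepsilon)^+$ has compact support in $(0,x_0)$ and quotient less than $\lambda$. Since $W$ is locally bounded on $(0,x_0)$, a mollification of this function is the required $\varphi$.
\end{proof}

\end{document}
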